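\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar{x}}
\newcommand{\oy}{\bar{y}}
\newcommand{\oz}{\bar{z}}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Exact penalties and two-level value functions]{Exact penalty approach to two-level value functions in nonsmooth bilevel programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49J52, 49K40, 90C26, 90C31}
\keywords{bilevel programming, two-level value functions, exact penalization, calmness, optimality conditions}

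\begin{abstract}
In \emph{Optimization 68 (2019), 433--455}, see Ref.~\cite{DMZ}, Dempe, Mordukhovich, and Zemkoho proved that the \emph{two-level value function} of a nonsmooth bilevel program is locally Lipschitzian under suitable qualification conditions, and they estimated its subdifferential. Their optimality conditions rest on this theorem. We give a short proof of it by applying one elementary lemma to two explicit penalty functions. The proof needs no coderivatives, normal cones to graphs, Lipschitz-like mappings, or previous results on marginal functions. It also shows that the $n+1$ lower-level solutions in the estimate can be replaced by a single one. The optimality conditions for optimistic and pessimistic programs follow in a few lines.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In the leader--follower model of von Stackelberg \cite{St}, a leader selects $x\in X\subset\R^n$ and a follower replies with a point of the solution set
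\begin{equation}\label{lower}
S(x):=\argmin_{y\in K(x)}f(x,y),\quad\text{with the optimal value}\quad\ph(x):=\inf_{y\in K(x)}f(x,y).
\end{equation}
Here $K\colon\R^n\rightrightarrows\R^m$ gives the follower's feasible set, and $f,F\colon\R^n\times\R^m\to\R$ will denote the costs of the follower and the leader. A leader who expects the most favorable reply faces the \emph{optimistic} bilevel program
\begin{equation}\tag{$P_o$}\label{Po}
\min_{x\in X}\ \ph_\circ(x):=\inf\big\{F(x,y)\,\big|\;y\in S(x)\big\},
\end{equation}
while one who guards against the least favorable reply faces the \emph{pessimistic} program
\begin{equation}\tag{$P_p$}\label{Pp}
\min_{x\in X}\ \ph_p(x):=\sup\big\{F(x,y)\,\big|\;y\in S(x)\big\}.
\end{equation}

The lower-level value function $\ph$ was brought into bilevel programming by Outrata \cite{Ou}, and Ye and Zhu \cite{YZ} derived optimality conditions by penalizing the gap $f-\ph$. The \emph{two-level value functions} $\ph_\circ$ and $\ph_p$ were analyzed by Dempe, Mordukhovich, and Zemkoho, first for smooth data \cite{DMZ12,DMZ14} and then for Lipschitzian data \cite{DMZ}; see also the overview \cite{Ze}. The central result of the nonsmooth theory is \cite[Theorem~3.2]{DMZ}, where we use the numbering of the arXiv version. It asserts that $\ph_\circ$ is locally Lipschitzian and estimates $\partial\ph_\circ$ in terms of the problem data.

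The proof in \cite{DMZ} goes through the set-valued mappings $K$ and $S$. For each of them it estimates the normal cone to the graph by \cite{HJO}, obtains the Lipschitz-like property from the coderivative criterion \cite{Mo}, transfers this property to the value function by \cite{MN}, and applies a subdifferential formula for marginal functions from \cite{Mo,MNY}. The shortest alternative that we know combines three results on single-level problems: the same normal cone estimate, bounds for the basic and singular subdifferentials of a marginal function (see \cite[Theorem~10.13]{RW} and the later developments in \cite{BY,BM}), and the singular subdifferential criterion for Lipschitz continuity \cite[Theorem~9.13]{RW}. Recently Yang, Jiang, and Yue \cite[Theorem~3.3]{YJY} obtained the Lipschitz continuity of $\ph_\circ$ and $\ph_p$ from penalty approximations. They work with smooth data, a fixed convex lower-level feasible set, and a residual error bound, so their result does not cover the theorem considered here.

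The purpose of this paper is to prove \cite[Theorem~3.2]{DMZ} without any of these results. The calmness assumptions of the theorem say that the distances to $\gph K$ and $\gph S$ are bounded by two explicit \emph{penalty functions}. Its qualification conditions ensure that neither penalty has a nonzero subgradient of the form $(x^*,0)$. A single inequality then turns subgradients of a value function into subgradients of the penalized cost. Along convergent sequences of subgradients this gives the desired estimate. Along unbounded ones it gives a contradiction, from which the Lipschitz continuity follows. The underlying device is Clarke's exact penalization \cite[Proposition~2.4.3]{Cl}, and the use of distance estimates as a basis for subdifferential calculus follows Ioffe and Outrata \cite{IO}. Our contribution is the reduction of the whole two-level theorem to this one inequality.

Section~\ref{prelim} lists the three calculus rules that we use. Section~\ref{sens} contains the proof of the theorem, a sharper form of its estimate, and its convex and inner semicontinuous variants. Optimality conditions for \eqref{Po} and \eqref{Pp} are derived in Sections~\ref{opt} and \ref{pes}, and Section~\ref{concl} concludes the paper.

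\section{Tools from Variational Analysis}\label{prelim}

All norms are Euclidean. We write $d_\Omega$ for the distance function of a set $\Omega$ and $\delta_\Omega$ for its indicator function, equal to $0$ on $\Omega$ and to $\infty$ elsewhere. Let $\psi$ be an extended-real-valued function finite at $\oz$. Its \emph{regular subdifferential} $\widehat\partial\psi(\oz)$ consists of the vectors $v$ with
\[
\psi(z)\ge\psi(\oz)+\la v,z-\oz\ra-o(\|z-\oz\|).
\]
Its (basic, limiting) \emph{subdifferential} $\partial\psi(\oz)$ consists of the limits of $v_k\in\widehat\partial\psi(z_k)$ as $z_k\to\oz$ and $\psi(z_k)\to\psi(\oz)$. By a diagonal argument, such limits of $v_k\in\partial\psi(z_k)$ also belong to $\partial\psi(\oz)$; this property is called \emph{robustness}. If $\psi$ is $L$-Lipschitz around $\oz$, its subgradients at $\oz$ have norm at most $L$. The \emph{normal cone} to $\Omega$ at $\oz\in\Omega$ is $N_\Omega(\oz):=\partial\delta_\Omega(\oz)$. For closed sets and lower semicontinuous (l.s.c.) functions these are the constructions used in \cite{DMZ}; see \cite[Chapters~6 and~8]{RW}.

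Let the function $\psi$ and the mapping $\vartheta$ be Lipschitz continuous around $\oz$, let $\rho$ be l.s.c.\ around $\oz$ and finite at $\oz$, and let $\Lambda$ be a closed set containing $\vartheta(\oz)$. We need the sum rule, the chain rule for a distance function, and the convex hull symmetry:
\begin{gather}
\partial(\psi+\rho)(\oz)\subset\partial\psi(\oz)+\partial\rho(\oz),\label{sum}\\
\partial(d_\Lambda\circ\vartheta)(\oz)\subset\bigcup\big\{\partial\la u,\vartheta\ra(\oz)\,\big|\;u\in N_\Lambda(\vartheta(\oz))\big\},\label{chain}\\
\partial(-\psi)(\oz)\subset-\co\partial\psi(\oz).\label{sym}
\end{gather}
See \cite[Theorem~2.33]{Mo} for \eqref{sum}, \cite[Theorem~10.49 and Example~8.53]{RW} for \eqref{chain}, and \cite[Theorem~9.61]{RW} for \eqref{sym}.

A set-valued mapping $\Phi$ is \emph{calm} at $(0,\oz)\in\gph\Phi$ if there is $\kappa>0$ such that
\begin{equation}\label{calm}
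d_{\Phi(0)}(z)\le\kappa\|u\|\quad\text{whenever }z\in\Phi(u)\text{ and }(u,z)\text{ is near }(0,\oz).
\end{equation}
A mapping $\Psi$ with $\Psi(\ox)\ne\emptyset$ is \emph{inner semicompact} at $\ox$ if, whenever $x_k\to\ox$ and $\Psi(x_k)\ne\emptyset$, some choice of $y_k\in\Psi(x_k)$ has a convergent subsequence. It is \emph{inner semicontinuous} at $(\ox,\oy)\in\gph\Psi$ if $d_{\Psi(x)}(\oy)\to0$ as $x\to\ox$.

\section{Sensitivity Analysis via Exact Penalties}\label{sens}

Fix $\ox\in\R^n$ and write $z=(x,y)$. As in \cite{DMZ}, put
\[
K(x):=\big\{y\,\big|\;(x,y)\in\Theta_2,\ \vartheta_2(x,y)\in\Lambda_2\big\},\qquad S_\circ(x):=\argmin_{y\in S(x)}F(x,y),
\]
where $\Theta_2\subset\R^n\times\R^m$ and $\Lambda_2\subset\R^p$ are closed. The framework of \cite{DMZ} is that of Lipschitzian data and attained minima. We keep only the following part of it as a \emph{standing assumption}; see also Remark~\ref{disc}(i).
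\begin{quote}
The mapping $\vartheta_2$ is continuous, the functions $f$ and $F$ are l.s.c., and $S_\circ(x)\ne\emptyset$ for all $x$ near $\ox$ with $K(x)\ne\emptyset$.
\end{quote}

The calmness assumptions concern the mappings
\begin{align*}
\Phi^K(u)&:=\big\{z\in\Theta_2\,\big|\;\vartheta_2(z)+u\in\Lambda_2\big\},\\
\Phi^S(u)&:=\big\{(x,y)\in\gph K\,\big|\;f(x,y)-\ph(x)+u\le0\big\},
\end{align*}
which satisfy $\Phi^K(0)=\gph K$ and $\Phi^S(0)=\gph S$. For $y\in K(\ox)$ we abbreviate
\[
M(y):=\bigcup_{u\in N_{\Lambda_2}(\vartheta_2(\ox,y))}\partial\la u,\vartheta_2\ra(\ox,y)+N_{\Theta_2}(\ox,y)
\]
and note that $tM(y)=M(y)$ for $t>0$. The qualification conditions of \cite{DMZ} then read
\begin{gather}
(x^*,0)\in M(y)\ \Longrightarrow\ x^*=0,\label{CQK}\\
\big[(x^*,0)\in r\partial(f-\ph)(\ox,y)+M(y),\ r\ge0\big]\ \Longrightarrow\ x^*=0,\label{CQS}
\end{gather}
where the case $r=0$ of \eqref{CQS} is understood as \eqref{CQK}.

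Call an extended-real-valued function $\rho$ a \emph{penalty} for a set $\Omega$ at $\oz\in\Omega$ if, on some neighborhood of $\oz$, it is l.s.c., satisfies $\rho\ge d_\Omega$, and vanishes on $\Omega$. For $\Omega\subset\R^n\times\R^m$, call the penalty \emph{qualified} if $(x^*,0)\in\partial\rho(\oz)$ implies $x^*=0$. The following lemma will serve for both levels.

\begin{lem}[\bf value functions under qualified penalties]\label{key}
Let $h\colon\R^n\times\R^m\to\R$ be l.s.c., let $\mu(x):=\inf\{h(x,y)\,|\;(x,y)\in\Omega\}$ with $\mu(\ox)<\infty$, and let $A(x)$ be the set of minimizers. Assume that, for some closed ball $U$ centered at $\ox$:
\begin{itemize}
\item[\bf(a)] The set $\Omega\cap(U\times\R^m)$ is closed, and there is a bounded selection $\sigma(x)\in A(x)$ defined for all $x\in U$ with $\mu(x)<\infty$.
\item[\bf(b)] For each $y\in A(\ox)$, the function $h$ is Lipschitz continuous around $(\ox,y)$ and $\Omega$ has a qualified penalty $\rho_y$ at this point.
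\end{itemize}
Then $\mu$ is Lipschitz continuous around $\ox$, and every $x^*\in\partial\mu(\ox)$ satisfies
\begin{equation}\label{keyest}
(x^*,0)\in\partial h(\ox,y)+t\,\partial\rho_y(\ox,y)\quad\text{for some }y\in A(\ox)\text{ and }t>0.
\end{equation}
If $\sigma(x)\to\oy=\sigma(\ox)$ as $x\to\ox$, then {\rm(b)} is needed only for $y=\oy$, and \eqref{keyest} holds with $y=\oy$.
\end{lem}

\begin{proof}
If $x_k\to x$ in $U$ and $\mu(x_k)<\infty$, then by (a) there is a subsequence along which
\begin{equation}\label{limit}
z_k:=\big(x_k,\sigma(x_k)\big)\to(x,y)\in\Omega\quad\text{and}\quad\mu(x)\le h(x,y)\le\liminf\mu(x_k).
\end{equation}
Thus $\mu\colon U\to(-\infty,\infty]$ is l.s.c., and hence bounded below.

Consider any sequences
\begin{equation}\label{seq}
x_k\to\ox,\qquad\mu(x_k)\to\mu(\ox),\qquad x_k^*\in\widehat\partial\mu(x_k).
\end{equation}
By \eqref{limit} we may assume that $z_k\to\oz=(\ox,y)$ with $y\in A(\ox)$. We use (b) only for such limits $y$, which accounts for the last assertion of the lemma. Let $\rho:=\rho_y$, let $L>0$ be a Lipschitz constant of $h$ around $\oz$, and put $t_k:=L+\|x_k^*\|$. Then $h_k:=h-\la(x_k^*,0),\cdot\ra$ is $t_k$-Lipschitz on a neighborhood of $\oz$ independent of $k$.

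Fix a large $k$. Every $z$ near $z_k$ has a nearest point $z'=(x',y')$ in $\Omega$. Since $\|z-z'\|\le\rho(z)$ and $\|z'-z_k\|\le2\|z-z_k\|$, we have
\begin{equation}\label{main}
h_k(z)+t_k\rho(z)\ \ge\ h_k(z')\ \ge\ \mu(x')-\la x_k^*,x'\ra\ \ge\ h_k(z_k)-o(\|z-z_k\|).
\end{equation}
As $\rho(z_k)=0$, this says that $(x_k^*,0)\in\widehat\partial(h+t_k\rho)(z_k)$. The sum rule \eqref{sum} gives
\begin{equation}\label{split}
(x_k^*,0)=a_k+t_kb_k\quad\text{with}\quad a_k\in\partial h(z_k),\quad b_k\in\partial\rho(z_k).
\end{equation}
Here $\|a_k\|\le L$, and so $\|b_k\|\le1$. By robustness, along a subsequence $a_k\to a\in\partial h(\oz)$ and $b_k\to b\in\partial\rho(\oz)$. We draw two conclusions from \eqref{split}. If $x_k^*\to x^*$, then $(x^*,0)=a+(L+\|x^*\|)b$, which proves \eqref{keyest}. If $\|x_k^*\|\to\infty$, then $b=\lim(x_k^*/t_k,0)$ is a unit vector in $\R^n\times\{0\}$, which is impossible because $\rho$ is qualified.

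It remains to produce sequences \eqref{seq} with $\|x_k^*\|\to\infty$ when $\mu$ is not Lipschitz continuous around $\ox$. The function
\[
\mu_k(w):=\min_{x\in U}\big\{\mu(x)+k\|x-w\|\big\}
\]
is finite and $k$-Lipschitz, so it cannot agree with $\mu$ on a neighborhood of $\ox$. Since $\mu_k\le\mu$ on $U$, there is $w_k\in U$ with $\|w_k-\ox\|\le k^{-2}$ and $\mu_k(w_k)<\mu(w_k)$. Let $x_k$ attain the minimum for $w=w_k$. Then $x_k\ne w_k$ and
\[
\mu(x_k)+k\|x_k-w_k\|\le\mu(\ox)+1/k.
\]
As $\mu$ is bounded below and l.s.c.\ on $U$, it follows that $x_k\to\ox$ and $\mu(x_k)\to\mu(\ox)$. For large $k$ the minimizer $x_k$ is interior to $U$, and $\|\cdot-w_k\|$ is differentiable there. Hence $x_k^*:=k(w_k-x_k)/\|w_k-x_k\|$ belongs to $\widehat\partial\mu(x_k)$ and has norm $k$.
\end{proof}

We now prove \cite[Theorem~3.2]{DMZ}. The multipliers $u$ and $u_s$ of the original formulation are those in the definitions of $M(y)$ and $M(y_s)$.

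\begin{thm}[\bf Lipschitz continuity and subgradients of the two-level value function]\label{two}
Let $S_\circ$ be inner semicompact at $\ox$, and assume the following:
\begin{itemize}
\item[\bf(A1)] For each $y\in S(\ox)$, both $f$ and $\vartheta_2$ are Lipschitz continuous around $(\ox,y)$, the mapping $\Phi^K$ is calm at $(0,\ox,y)$, and \eqref{CQK} holds.
\item[\bf(A2)] For each $y\in S_\circ(\ox)$, the function $F$ is Lipschitz continuous around $(\ox,y)$, the mapping $\Phi^S$ is calm at $(0,\ox,y)$, and \eqref{CQS} holds.
\end{itemize}
Then $\ph$ and $\ph_\circ$ are Lipschitz continuous around $\ox$. For every $x^*\in\partial\ph_\circ(\ox)$ there are $y\in S_\circ(\ox)$, $r>0$, and $\zeta\in\co\partial\ph(\ox)$ such that
\begin{equation}\label{est}
(x^*+r\zeta,0)\in\partial F(\ox,y)+r\partial f(\ox,y)+M(y).
\end{equation}
For every $\zeta\in\co\partial\ph(\ox)$ there are $y_s\in S(\ox)$, $v_s\ge0$, and $x_s^*\in\R^n$, $s=1,\ldots,n+1$, with
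\begin{equation}\label{zeta}
\zeta=\sum_{s=1}^{n+1}v_sx_s^*,\qquad\sum_{s=1}^{n+1}v_s=1,\qquad(x_s^*,0)\in\partial f(\ox,y_s)+M(y_s).
\end{equation}
\end{thm}

\begin{proof}
Inner semicompactness excludes sequences $x_k\to\ox$ with $S_\circ(x_k)\ne\emptyset$ and $d_{S_\circ(x_k)}(0)\to\infty$. Hence there are a closed ball $U$ centered at $\ox$ and a bounded selection $\sigma(x)\in S_\circ(x)\subset S(x)$ defined for all $x\in U$ with $K(x)\ne\emptyset$. We use this selection at both levels.

\emph{Lower level.} The set $\gph K$ is closed. Let $\oz=(\ox,y)$ with $y\in S(\ox)$. Every $z\in\Theta_2$ lies in $\Phi^K(u)$ for some $u$ with $\|u\|=d_{\Lambda_2}(\vartheta_2(z))$, and this number tends to $0$ as $z\to\oz$. By \eqref{calm},
\[
\rho^K:=\kappa\,d_{\Lambda_2}\circ\vartheta_2+\delta_{\Theta_2}
\]
is therefore a penalty for $\gph K$ at $\oz$. Rules \eqref{sum} and \eqref{chain} give $\partial\rho^K(\oz)\subset M(y)$, so $\rho^K$ is qualified by \eqref{CQK}. Lemma~\ref{key} with $h=f$ and $\Omega=\gph K$ shows that $\ph$ is Lipschitz continuous around $\ox$ and that each $x^*\in\partial\ph(\ox)$ satisfies $(x^*,0)\in\partial f(\ox,y)+M(y)$ for some $y\in S(\ox)$. Carath\'eodory's theorem now gives \eqref{zeta}.

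\emph{Upper level.} Shrink $U$ so that $\ph$ is Lipschitz continuous on it, and put $e:=f-\ph$. Over $U$, the graph of $S$ is the part of $\gph K$ where the l.s.c.\ function $e$ is nonpositive, so it is closed. Let $\oz=(\ox,y)$ with $y\in S_\circ(\ox)$, let $\ell$ be a Lipschitz constant of $e$ around $\oz$, and let $\lambda>0$ be a calmness constant of $\Phi^S$ at $(0,\oz)$. For $z$ near $\oz$, take a nearest point $z'$ in $\gph K$. Then $z'$ is near $\oz$, the number $e(z')\ge0$ is small, and $z'\in\Phi^S(-e(z'))$. Thus
\[
d_{\gph S}(z)\le\|z-z'\|+\lambda e(z')\le\lambda e(z)+(1+\lambda\ell)\rho^K(z)=:\rho^S(z).
\]
Near $\oz$ the function $\rho^S$ is l.s.c.\ and vanishes on $\gph S$, so it is a penalty for $\gph S$ at $\oz$. By \eqref{sum} we have $\partial\rho^S(\oz)\subset\lambda\partial e(\oz)+M(y)$, so $\rho^S$ is qualified by \eqref{CQS}. Lemma~\ref{key} with $h=F$ and $\Omega=\gph S$ shows that $\ph_\circ$ is Lipschitz continuous around $\ox$ and that each $x^*\in\partial\ph_\circ(\ox)$ satisfies
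\[
(x^*,0)\in\partial F(\ox,y)+r\partial e(\ox,y)+M(y)\quad\text{for some }y\in S_\circ(\ox)\text{ and }r>0.
\]
Finally, $\partial e(\ox,y)\subset\partial f(\ox,y)-\big(\co\partial\ph(\ox)\times\{0\}\big)$ by \eqref{sum} and \eqref{sym}, which yields \eqref{est}.
\end{proof}

The proof of the main theorem is complete, and the rest of the paper deals with its consequences. The first one sharpens the estimate under the same assumptions.

\begin{cor}[\bf one lower-level solution suffices]\label{one}
In Theorem~{\rm\ref{two}}, the points $y_1,\ldots,y_{n+1}$ can all be taken equal to any prescribed $\oy\in S_\circ(\ox)$, in particular to the point $y$ from \eqref{est}.
\end{cor}

\begin{proof}
For $x\in U$, let $\tilde\sigma(x)$ be a point of the nonempty closed set $S(x)$ nearest to $\oy$. This selection is bounded since $\|\tilde\sigma(x)-\oy\|\le\|\sigma(x)-\oy\|$. Apply Lemma~\ref{key} to $h(x,y)=\|y-\oy\|$ and $\Omega=\gph S$, for which $A(\ox)=\{\oy\}$ and $\rho^S$ is a qualified penalty. It shows that $\|\tilde\sigma(x)-\oy\|$ is continuous at $\ox$, so $\tilde\sigma(x)\to\oy$ as $x\to\ox$. Now use $\tilde\sigma$ in the lower-level step, together with the last assertion of the lemma.
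\end{proof}

Next we recover the two variants for inequality constraints given in \cite[Theorems~3.3 and~3.5]{DMZ}.

\begin{cor}[\bf full convexity and inner semicontinuity]\label{var}
Let $\Theta_2=\R^n\times\R^m$, $\Lambda_2=\R^p_-$, and $\vartheta_2=g$. Assume one of the following:
\begin{itemize}
\item[\bf(i)] The functions $f$, $F$, and $g_i$ are convex, and the assumptions of Theorem~{\rm\ref{two}} hold with the possible exception of \eqref{CQK} in {\rm(A1)}.
\item[\bf(ii)] The mapping $S_\circ$ is inner semicontinuous at $(\ox,\oy)$, both $f$ and $g$ are Lipschitz continuous around this point, {\rm(A2)} holds for $y=\oy$, and $0\notin\co\bigcup\{\partial g_i(\ox,\oy)\,|\;g_i(\ox,\oy)=0\}$.
\end{itemize}
Then the conclusions of Theorem~{\rm\ref{two}} hold with all $y_s=y$, where $y=\oy$ in case {\rm(ii)}. In particular, there are $\beta,\gamma\in\R^p_+$ orthogonal to $g(\ox,y)$ such that, with all subdifferentials taken at $(\ox,y)$,
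\begin{equation}\label{ineq}
(x^*+r\zeta,0)\in\partial F+r\partial f+\sum_{i=1}^p\beta_i\partial g_i,\qquad(\zeta,0)\in\co\partial f+\sum_{i=1}^p\gamma_i\co\partial g_i.
\end{equation}
\end{cor}

\begin{proof}
In case (i), let $y'\in S(\ox)$ and $(x^*,0)\in M(y')$, with a multiplier $u\ge0$ orthogonal to $g(\ox,y')$. Then $(\ox,y')$ minimizes the convex function $\la u,g\ra-\la(x^*,0),\cdot\ra$. For $y\in S_\circ(\ox)$ we have $\la u,g(\ox,y)\ra\le0$, so $(\ox,y)$ is also a minimizer and $\la u,g(\ox,y)\ra=0$. Hence $(x^*,0)\in M(y)$, and \eqref{CQS} with $r=0$ gives $x^*=0$. Thus (A1) holds, and Theorem~\ref{two} and Corollary~\ref{one} apply.

In case (ii), the last assumption and \eqref{sum} show that $0\in\partial\la u,g\ra(\ox,\oy)$ with $u\in N_{\Lambda_2}(g(\ox,\oy))$ forces $u=0$. This standard condition implies the metric regularity of the constraint system \cite[Example~9.44]{RW}, and hence the calmness of $\Phi^K$ at $(0,\ox,\oy)$. Since \eqref{CQS} includes \eqref{CQK}, assumption (A1) holds for $y=\oy$. Inner semicontinuity lets us choose $\sigma$ with $\sigma(x)\to\oy=\sigma(\ox)$. By the last assertion of Lemma~\ref{key}, the proof of Theorem~\ref{two} then involves only the point $\oy$.

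In both cases \eqref{ineq} follows from \eqref{est}, \eqref{zeta}, and \eqref{sum}, because the union over all admissible $\gamma$ of the last sets in \eqref{ineq} is convex.
\end{proof}

In case (i) the convex hulls in \eqref{ineq} are redundant, and separating the $x$- and $y$-components gives the form stated in \cite[Theorem~3.3]{DMZ}.

\begin{rem}[\bf discussion of the assumptions and the proof]\label{disc}\hfill

{\bf(i)} Lower semicontinuity of $f$ and $F$ away from the solution points is not listed in the statement of \cite[Theorem~3.2]{DMZ}, but it has to be understood there. Take $n=m=1$, $\ox=0$, $\Theta_2=\R\times\{0,1\}$, $\vartheta_2=0$, and $\Lambda_2=\R$. Let $\chi$ equal $1$ at $(0,1)$ and $0$ elsewhere. For both $(f,F)=(\chi,-y)$ and $(f,F)=(0,2\chi-y)$, all the other assumptions hold, yet $\ph_\circ(0)=0$ and $\ph_\circ(x)=-1$ for $x\ne0$. Attainment of the minima, which \cite{DMZ} adopts in its introduction, cannot be omitted either: for $K(x)=\R$, $f=0$, and $F=xy$ we have $\ph_\circ(x)=-\infty$ when $x\ne0$. We do not assume that $K(x)\ne\emptyset$ near $\ox$; this is part of the conclusion.

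{\bf(ii)} Inequality \eqref{main} is Clarke's exact penalty argument with a first-order error term. The functions $\mu_k$ are the Pasch--Hausdorff envelopes \cite[Example~9.11]{RW}, and the paragraph using them is a direct proof of the classical fact that local boundedness of subgradients forces Lipschitz continuity. Studying a set-valued mapping through its distance function, as in Corollary~\ref{one}, goes back to Rockafellar \cite{Ro}; Nam and Lafferriere \cite{NL} used this idea to simplify the proof of the coderivative criterion.
\end{rem}

\section{Optimality Conditions for Optimistic Bilevel Programs}\label{opt}

Let the leader's feasible set be $X:=\Theta_1\cap\vartheta_1^{-1}(\Lambda_1)$ with $\Theta_1$ and $\Lambda_1$ closed. For $\ox\in X$ put
\[
M_X:=\bigcup_{\alpha\in N_{\Lambda_1}(\vartheta_1(\ox))}\partial\la\alpha,\vartheta_1\ra(\ox)+N_{\Theta_1}(\ox)
\]
and consider the upper-level assumption of \cite{DMZ}:
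\begin{itemize}
\item[\bf(A3)] The mapping $\vartheta_1$ is Lipschitz continuous around $\ox$, and $\Phi^X(u):=\{x\in\Theta_1\,|\;\vartheta_1(x)+u\in\Lambda_1\}$ is calm at $(0,\ox)$.
\end{itemize}

\begin{thm}[\bf necessary conditions in the optimistic case]\label{optthm}
Let $\ox$ be a local solution to \eqref{Po} satisfying {\rm(A3)} and the assumptions of Theorem~{\rm\ref{two}} or Corollary~{\rm\ref{var}}. Then there are $y\in S_\circ(\ox)$, $r>0$, and $\zeta\in\co\partial\ph(\ox)$, hence of the form \eqref{zeta}, such that
\[
(r\zeta,0)\in\partial F(\ox,y)+r\partial f(\ox,y)+M(y)+\big(M_X\times\{0\}\big).
\]
One can take all $y_s=y$, with $y=\oy$ in the setting of Corollary~{\rm\ref{var}(ii)}.
\end{thm}

\begin{proof}
By the argument given for $\rho^K$, the function $\rho^X:=\kappa\,d_{\Lambda_1}\circ\vartheta_1+\delta_{\Theta_1}$ is a penalty for $X$ at $\ox$ for some $\kappa>0$, and $\partial\rho^X(\ox)\subset M_X$. Let $\psi$ be $L$-Lipschitz around $\ox$, with $L>0$, and have a local minimum over $X$ at $\ox$. If $x$ is near $\ox$ and $x'$ is a nearest point of $X$, then $\psi(x)+L\rho^X(x)\ge\psi(x')\ge\psi(\ox)$. Therefore
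\begin{equation}\label{fermat}
0\in\partial(\psi+L\rho^X)(\ox)\subset\partial\psi(\ox)+M_X.
\end{equation}
For $\psi=\ph_\circ$ we get $x^*\in\partial\ph_\circ(\ox)$ with $-x^*\in M_X$, and we insert it into \eqref{est}. The last assertion comes from Corollaries~\ref{one} and \ref{var}.
\end{proof}

Writing out $M$ and $M_X$, and using \eqref{ineq} for inequality constraints, gives the three parts of \cite[Theorem~4.1]{DMZ}.

\section{Sensitivity and Optimality for Pessimistic Bilevel Programs}\label{pes}

The function $-\ph_p$ is the optimistic two-level value function for the cost $-F$. Its solution set $S_p(x)$ consists of the maximizers of $F(x,\cdot)$ over $S(x)$. In this section all the assumptions of Section~\ref{sens}, including the standing one, refer to $(-F,S_p)$ in place of $(F,S_\circ)$.

\begin{thm}[\bf sensitivity and necessary conditions in the pessimistic case]\label{pesthm}
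Under the assumptions of Theorem~{\rm\ref{two}} or Corollary~{\rm\ref{var}}, the function $\ph_p$ is Lipschitz continuous around $\ox$. Every $x^*\in\partial\ph_p(\ox)$ can be written as $x^*=-\sum_{j=1}^{n+1}\eta_j\xi_j$, where $\eta_j\ge0$, $\sum_j\eta_j=1$, and
\begin{equation}\label{pesest}
(\xi_j+r_j\zeta,0)\in\partial(-F)(\ox,\hat y_j)+r_j\partial f(\ox,\hat y_j)+M(\hat y_j),\quad j=1,\ldots,n+1,
\end{equation}
for some $\hat y_j\in S_p(\ox)$, $r_j>0$, and one vector $\zeta\in\co\partial\ph(\ox)$, hence of the form \eqref{zeta}. In the setting of Corollary~{\rm\ref{var}(ii)}, all $\hat y_j$ and $y_s$ can be taken equal to $\oy$. If $\ox$ is a local solution to \eqref{Pp} and {\rm(A3)} holds, then there are such data with $\sum_j\eta_j\xi_j\in M_X$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{two} or Corollary~\ref{var} to $-\ph_p$. This gives the Lipschitz continuity. By \eqref{sym} and Carath\'eodory's theorem, $-x^*$ is a convex combination $\sum_{j=1}^{n+1}\eta_j\xi_j'$ of vectors $\xi_j'\in\partial(-\ph_p)(\ox)$. Each $\xi_j'$ satisfies \eqref{est} for $-F$ with some $\hat y_j$, $r_j$, and $\zeta_j$. To make the last vector independent of $j$, put
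\[
\zeta:=\frac{\sum_j\eta_jr_j\zeta_j}{\sum_j\eta_jr_j}\in\co\partial\ph(\ox),\qquad\xi_j:=\xi_j'+r_j(\zeta_j-\zeta).
\]
Then $\xi_j+r_j\zeta=\xi_j'+r_j\zeta_j$, which gives \eqref{pesest}, and $\sum_j\eta_j\xi_j=\sum_j\eta_j\xi_j'=-x^*$. For the last assertion, use \eqref{fermat} with $\psi=\ph_p$ to choose $x^*$ with $-x^*\in M_X$.
\end{proof}

This contains \cite[Theorems~5.1(i) and~5.2(i)]{DMZ}. In the convex and inner semicontinuous cases, the sets $M(\hat y_j)$ and the vector $\zeta$ can be written with multipliers as in \eqref{ineq}.

\section{Concluding Remarks}\label{concl}

Both levels of a nonsmooth bilevel program are handled by inequality \eqref{main}. The passage from one level to the next consists of combining the value gap $f-\ph$ with the penalty already built for the constraints.

Calmness was used only to construct the penalties $\rho^K$, $\rho^S$, and $\rho^X$. Lemma~\ref{key} applies equally to any other qualified penalty for $\gph S$, for instance one built from a stationarity residual of a convex lower-level problem. It would be useful to identify classes of nonsmooth programs that admit such a penalty although $\Phi^S$ is not calm.

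\end{document}
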